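# A Short Proof of the Error Formulas for Subgraph Counting from a Noisy Adjacency Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zhou, Li and Luo count triangles and quadrangles under edge local differential privacy from a noisy adjacency matrix, whose entries above the diagonal are independent, unbiased and of common finite variance. Their central result is the exact mean squared error of a one-round triangle estimator. They give companion formulas for three two-round estimators, taken before the second round is privatized.

We obtain all four errors from one classical second-moment identity, which is proved by multiplying out a single product. The three triangle formulas come out exactly as stated. The quadrangle formula proves to be only an upper bound, and we give the exact value. We also show that their bound for the fully privatized algorithm TriTR fails under Laplace noise with fixed parameters. For randomized response and fixed budgets, a modified second round attains their rates when the maximum degree is at least $\log n$.

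## 1 Introduction

**Background.** Under edge local differential privacy (edge-LDP), each user randomizes an adjacency list before reporting it. The collector can turn the reports into an unbiased estimate $\hat A$ of the adjacency matrix $A$. Guo et al. [4] build four estimators on $\hat A$: TriOR, TriTR and TriMTR for triangles, and QuaTR for quadrangles. We take as their main theorem the exact error of TriOR [4, Theorem 4], together with its companions [4, Theorems 6, 8, 10].

**Existing Proofs and Their Limitations.** The proof in [4] writes $\hat A=A+X$ and expands $(A+X)^3$ into eight terms. It examines the ways in which indices can coincide, proves a lemma on additivity of variances, and evaluates the resulting sums over ordered tuples. Each two-round estimator needs another expansion. Eden et al. [3] had analyzed the one-round estimator under randomized response by separating variances of triples from covariances of overlapping triples. Their theorem gives the order of the variance and does not cover the other three estimators.

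**Our Intuition.** We leave the noise inside $\hat A$ and compute the raw second moment. A product of two copies of a pattern uses each pair of nodes at most twice. The noise therefore enters only through $\mathbb E[\hat a_e^2]=a_e^2+\sigma^2$. Choosing the term $\sigma^2$ on a set $S$ of shared pairs leaves two unrelated ways of completing $S$ to the pattern. Hence

$$\mathbb E[\text{estimate}^2]=\sum_S\sigma^{2|S|}\,(\text{number of completions of }S)^2 .$$

For a triangle, $S$ consists of zero, one, two or three sides. These give the squared count and the three terms of the error formula.

**Our Contribution.**

- **A shorter proof.** Appendices A.1 and A.2 contain the whole proof for TriOR, for every graph and every noisy adjacency matrix in the sense of Definition 1. It needs no noise matrix, orthogonality lemma or classification of covariances. The same identity handles the two-round estimators before their second-round noise.
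- **The exact quadrangle error.** The equality in [4, Theorem 10] fails whenever the graph has an edge and $\sigma>0$. We correct it and retain the asymptotic bound.
- **The second round.** The proofs of [4, Theorems 12–14] omit the bias from projection and clamping. We recover their bounds in that idealization, but do not prove those theorems as stated; the first is false for fixed parameters. For randomized response and fixed budgets, we give a private, unbiased replacement with the same rates up to a logarithmic factor.

## 2 Related Work

**Non-private Subgraph Counting.** Our Theorem 1 is not a new identity. It is Parseval's formula for the Hoeffding decomposition of a multilinear polynomial [7, 13], a method that Janson [11] developed for random graph statistics. Our contribution is to prove the error formulas through it, and the direct derivation below avoids constructing the decomposition.

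**Private Subgraph Counting.** One-round and two-round triangle counting under edge-LDP go back to Imola et al. [9, 10]. The idea of debiasing each entry before counting is used by Eden et al. [3]. Their proof and that of Chen and Peng [1] are the closest to ours. The latter authors expand the estimator of a general pattern in the noise, interpret its linear coefficients as completion counts, and obtain asymptotic variance bounds by orthogonality.

A revised version [5] of [4] keeps the four error formulas and reworks the second round. Section 6 concerns the original version. Our replacement randomizer is an instance of smooth sensitivity [12], which Hillebrand et al. [6] already used for two-round counting.

## 3 Preliminaries

### 3.1 Notations

Let $G=([n],E)$ be a simple graph with $n\ge3$ and adjacency matrix $A=(a_{ij})$. Node $u$ has neighbor set $\mathrm{Nei}_u$ and degree $d_u$, and $d_{\max}=\max_u d_u$. Put $B=A^2=(b_{ij})$ and $C=A^3=(c_{ij})$. The numbers of triangles and quadrangles (4-cycles) are $f^\triangle(G)$ and $f^\square(G)$.

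The letters $H,K,S$ denote sets of unordered pairs of distinct nodes. We write $a^H=\prod_{e\in H}a_e$, with $a^\emptyset=1$, and define $\hat a^H$ likewise.

### 3.2 Local Differential Privacy on Graphs

A randomizer is *$\varepsilon$-edge LDP* [14] if changing one bit of its input adjacency list changes the probability of any output event by a factor of at most $e^\varepsilon$. We use two standard facts.

- Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a value that one bit changes by at most $\Delta$ is $\varepsilon$-edge LDP [2].
- If the first round is $\varepsilon_1$-edge LDP, and the second is $\varepsilon_2$-edge LDP for every fixed outcome of the first, then the two together are $(\varepsilon_1+\varepsilon_2)$-edge LDP [10].

### 3.3 Utility Metrics

An estimator $\hat\theta$ of $\theta$ has $\mathrm{MSE}=\mathbb E[(\hat\theta-\theta)^2]$. For an unbiased estimator this is the variance $\mathbb V(\hat\theta)$.

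## 4 Noisy Adjacency Matrix

### 4.1 Definition and Properties

**Definition 1.** A *noisy adjacency matrix* of $G$ is a symmetric random matrix $\hat A$ with zero diagonal whose entries $\hat a_{ij}$, $i<j$, are mutually independent, with mean $a_{ij}$ and common variance $\sigma^2<\infty$. We put $\hat B=\hat A^2$ and $\hat C=\hat A^3$.

Independence is written pairwise in [4], but mutual independence is what its algorithm produces and its proofs use. Pairwise independence would not suffice. On the empty graph with three nodes, entries $s,t,st$ with independent uniform signs $s,t$ give $\mathrm{tr}(\hat A^3)/6=1$.

**Theorem 1.** *Let $\hat A$ be a noisy adjacency matrix. For fixed real weights $w_H$, put*

$$F=\sum_H w_H\,\hat a^H,\qquad N(S)=\sum_{H\supseteq S}w_H\,a^{H\setminus S}.$$

*Then*

$$\mathbb E[F]=N(\emptyset),\qquad \mathbb V(F)=\sum_{S\ne\emptyset}\sigma^{2|S|}N(S)^2. \tag{1}$$

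*In particular, $\mathbb E[\hat b_{ij}]=b_{ij}$ for $i\ne j$, and $\mathbb E[\hat c_{ii}]=c_{ii}$. The statements about means need no assumption on variances.*

The two special cases are [4, Theorem 1]. All proofs are in Appendix A.

### 4.2 Generating Noisy Adjacency Matrix

Each user $u$ independently randomizes the bits $a_{ui}$ with $i<u$, and the collector fills in the rest by symmetry. Two mechanisms are used in [4].

- **Randomized response (RR)** [15] flips a bit with probability $1/(e^\varepsilon+1)$. A received $1$ is recorded as $e^\varepsilon/(e^\varepsilon-1)$ and a received $0$ as $-1/(e^\varepsilon-1)$. Here $\sigma^2=e^\varepsilon/(e^\varepsilon-1)^2$.
- **The Laplace mechanism** adds $\mathrm{Lap}(1/\varepsilon)$. Here $\sigma^2=2/\varepsilon^2$.

Both satisfy Definition 1 with $\sigma^2\le2/\varepsilon^2$. Both are $\varepsilon$-edge LDP, since one bit affects at most one of the independent reports.

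## 5 Subgraph Counting

Throughout this section, $\hat A$ is any noisy adjacency matrix, and $O(\cdot)$ treats $\sigma$ as a constant. As in [4, Section 5], the two-round estimators are taken before the second randomizer is applied.

### 5.1 Triangle's One-Round Algorithm

TriOR outputs $\mathrm{tr}(\hat A^3)/6$. This is post-processing, so it has the privacy guarantee of $\hat A$.

**Theorem 2** (main theorem; [4, Theorem 4]). *TriOR is unbiased for $f^\triangle(G)$, and*

$$\mathrm{MSE}=\sigma^2\sum_{i<j}b_{ij}^2+\sigma^4(n-2)|E|+\sigma^6\binom n3=O(nd_{\max}^3+n^3). \tag{2}$$

### 5.2 Triangle's Two-Round Algorithms

TriTR and TriMTR output $\frac16\sum_u \mathit{sum}_u$, where respectively

$$\mathit{sum}_u=\sum_{i,j\in \mathrm{Nei}_u,\ i\ne j}\hat a_{ij}\qquad\text{and}\qquad \mathit{sum}_u=\sum_{i\in \mathrm{Nei}_u}\hat b_{iu}.$$

**Theorem 3** ([4, Theorems 6 and 8]). *Both estimators are unbiased for $f^\triangle(G)$, and*

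$$\mathrm{MSE}(\mathrm{TriTR})=\frac{\sigma^2}{9}\sum_{i<j}b_{ij}^2=O(nd_{\max}^3),$$

$$\mathrm{MSE}(\mathrm{TriMTR})=\frac{4\sigma^2}{9}\sum_{i<j}b_{ij}^2+\frac{\sigma^4}{9}(n-2)|E|=O(nd_{\max}^3+n^2d_{\max}).$$

### 5.3 Quadrangle's Two-Round Algorithm

QuaTR outputs $\frac18\sum_u \mathit{sum}_u$, where

$$\mathit{sum}_u=\sum_{i,j\in \mathrm{Nei}_u,\ i\ne j}(\hat b_{ij}-1).$$

The restriction $i\ne j$ appears in [4, Algorithm 9]. It is necessary, since the diagonal terms would add the bias $\frac18\sum_i d_i\,(d_i-1+(n-1)\sigma^2)$.

**Theorem 4.** *Let $c^*_{ij}=c_{ij}-\frac12a_{ij}(d_i+d_j)$. Then $0\le c^*_{ij}\le c_{ij}$, QuaTR is unbiased for $f^\square(G)$, and*

$$\mathrm{MSE}=\frac{\sigma^2}{4}\sum_{i<j}(c^*_{ij})^2+\frac{\sigma^4}{16}(n-2)\sum_{i<j}b_{ij}^2=O(nd_{\max}^5+n^2d_{\max}^3). \tag{3}$$

The formula in [4, Theorem 10] has $c_{ij}$ in place of $c^*_{ij}$. It is therefore strictly too large whenever $E\neq\emptyset$ and $\sigma>0$.

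For example, on the path $1$–$2$–$3$, QuaTR equals $(\hat a_{12}\hat a_{23}-1)/4$. Its variance is $\sigma^2/8+\sigma^4/16$, in agreement with (3). The earlier formula gives $2\sigma^2+\sigma^4/16$.

### 5.4 Subgraph Algorithms and Completion Counts

The four errors are the sum (1) evaluated on the four rows below. For every other nonempty $S$, we have $N(S)=0$.

| Algorithm | $N(\{ij\})$ | $N(\{ik,kj\})$ | $N(\{ij,jk,ki\})$ |
|---|---|---|---|
| TriOR | $b_{ij}$ | $a_{ij}$ | $1$ |
| TriTR | $b_{ij}/3$ | $0$ | $0$ |
| TriMTR | $2b_{ij}/3$ | $a_{ij}/3$ | $0$ |
| QuaTR | $c^*_{ij}/2$ | $b_{ij}/4$ | $0$ |

## 6 Second Round's Randomizer

This section is not needed for Theorems 1–4. The first round now uses one of the mechanisms of Section 4.2 with budget $\varepsilon_1$.

### 6.1 Noise and Bias

In [4], each user projects onto a noisy degree, clamps the terms of $\mathit{sum}_u$ to $[-\Delta_u,\Delta_u]$, and adds Laplace noise. Fix $\beta\in(0,\frac12)$, and let $\gamma$ be the $(1-\beta)$-quantile of the standard normal distribution. With true degrees in place of noisy ones, the thresholds $\Delta_u$ for TriTR, TriMTR and QuaTR are

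$$\gamma\sigma\sqrt{d_u}+d_u,\qquad \gamma\sqrt{(n-2)\sigma^4+(d_u+d_{\max})\sigma^2}+d_u,$$

$$\gamma\sqrt{d_u\big(2d_{\max}\sigma^2+(n-2)\sigma^4\big)}+d_u(d_{\max}-1).$$

The error calculations in [4, Theorems 12–14] concern the following idealization, for which we claim no privacy.

**Proposition 1.** *Suppose there is no projection or clamping, and user $u$ adds independent Laplace noise of scale at most $2\Delta_u/\varepsilon_2$ to $\mathit{sum}_u$. For fixed $\beta$, the MSEs of TriTR, TriMTR and QuaTR are respectively*

$$O\Big(\frac{nd_{\max}^3}{\varepsilon_1^2}+\frac{|E|}{\varepsilon_1^2\varepsilon_2^2}+\frac{nd_{\max}^2}{\varepsilon_2^2}\Big),\qquad O\Big(\frac{nd_{\max}^3}{\varepsilon_1^2}+\frac{n^2d_{\max}}{\varepsilon_1^4}+\frac{n^2}{\varepsilon_1^4\varepsilon_2^2}+\frac{nd_{\max}^2}{\varepsilon_2^2}\Big),$$

$$O\Big(\frac{nd_{\max}^5}{\varepsilon_1^2}+\frac{n^2d_{\max}^3}{\varepsilon_1^4}+\frac{n^2d_{\max}}{\varepsilon_1^4\varepsilon_2^2}+\frac{nd_{\max}^4}{\varepsilon_2^2}\Big).$$

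The omitted bias can dominate. In the actual TriTR algorithm, user $u$ computes

$$\tilde d_u=\lfloor\alpha+\max\{d_u+\mathrm{Lap}(1/\varepsilon_0),0\}\rfloor$$

and discards neighbors in excess of $\tilde d_u$. The user then sets $\Delta_u=\gamma\sigma\tilde d_u^{1/2}+\tilde d_u$ and uploads

$$2\sum_{i\in\mathrm{Nei}_u}\mathrm{clamp}\Big(\sum_{j\in\mathrm{Nei}_u,\,j<i}\hat a_{ij},\ \Delta_u\Big)+2\,\mathrm{Lap}(\Delta_u/\varepsilon_2).$$

**Proposition 2.** *Fix $\alpha\ge2$, $\beta\in(0,\frac12)$ and positive budgets, and use the Laplace mechanism in the first round. On a disjoint union of $n/3$ triangles, this algorithm has MSE $\Omega(n^2)$. The bound in [4, Theorem 12] is $O(n)$.*

### 6.2 Implementation without Bias

Let user $u$ upload $\mathit{sum}_u+Y_u$, with no projection or clamping.

- For TriMTR, take $Y_u\sim\mathrm{Lap}(\max_{i\ne u}|\hat b_{iu}|/\varepsilon_2)$.
- For TriTR and QuaTR, put $M=2\max_{i\ne j}|\hat a_{ij}|$ and $M=2\max_{i\ne j}|\hat b_{ij}-1|$, respectively. With $\eta=\varepsilon_2/11$, take
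$$Y_u=\frac M\eta\Big(d_u+\frac1\eta\Big)Z_u,$$
where the $Z_u$ are independent with density $\frac32(1+|z|)^{-4}$. They have mean $0$ and variance $1$.

**Theorem 5.** *The modified algorithms are $(\varepsilon_1+\varepsilon_2)$-edge LDP and unbiased. If the first round uses RR, the budgets are fixed and $d_{\max}\ge1$, their MSEs are*

$$\begin{aligned}
\mathrm{TriTR}:&\quad O(nd_{\max}^3),\\
\mathrm{TriMTR}:&\quad O\big(nd_{\max}^3+n^2(d_{\max}+\log n)\big),\\
\mathrm{QuaTR}:&\quad O\big(nd_{\max}^5+n^2d_{\max}^2(d_{\max}+\log n)\big).
\end{aligned}$$

The first rate is the one in [4, Table 2]. The other two agree with that table when $d_{\max}\ge\log n$.

## 7 Conclusion

One second-moment identity reduces the exact errors of the four estimators to a table of completion counts. This proves the triangle formulas of [4] in full and corrects its quadrangle formula. The guarantees for a private second round are a separate question, and we have established them only for a modified randomizer.

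## A Proof of Statements

### A.1 Proof of Theorem 1

Independence gives $\mathbb E[\hat a^H]=a^H$, so $\mathbb E[F]=N(\emptyset)$. It also gives

$$\mathbb E[\hat a^H\hat a^K]=a^{H\setminus K}a^{K\setminus H}\prod_{e\in H\cap K}(a_e^2+\sigma^2)=\sum_{S\subseteq H\cap K}\sigma^{2|S|}\,a^{H\setminus S}\,a^{K\setminus S}.$$

Multiply by $w_Hw_K$ and sum over $H$ and $K$. For fixed $S$, both range freely over the supersets of $S$, so $\mathbb E[F^2]=\sum_S\sigma^{2|S|}N(S)^2$. Removing the term $S=\emptyset$ gives (1).

Since the diagonal is zero, every nonzero term of $\hat b_{ij}$ (for $i\neq j$) or of $\hat c_{ii}$ is a product over distinct pairs. The formula for the mean therefore applies to both. ∎

### A.2 Proof of Theorem 2

Since the diagonal is zero, $\mathrm{tr}(\hat A^3)/6=\sum_H\hat a^H$, where $H$ runs over the $\binom n3$ triangles of the complete graph. Thus $N(S)$ counts the triangles containing $S$ whose other sides lie in $G$:

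$$N(\emptyset)=f^\triangle(G),\quad N(\{ij\})=b_{ij},\quad N(\{ik,kj\})=a_{ij},\quad N(\{ij,jk,ki\})=1.$$

No other $S$ lies in a triangle. In the third case there are $n-2$ choices of $k$ for each $\{i,j\}$. Now (1) gives unbiasedness and the equality in (2).

For $r\ge1$, the entries of $A^r$ are at most $d_{\max}^{r-1}$ and its row sums are at most $d_{\max}^r$. Hence

$$\sum_{i<j}(A^r)_{ij}^2\le nd_{\max}^{2r-1}. \tag{4}$$

Taking $r=2$ and using $|E|\le n^2$ gives the asymptotic bound. ∎

### A.3 Proof of Theorems 3 and 4

Two distinct nodes $i,j$ lie together in exactly $b_{ij}$ neighbor sets. So TriTR equals $\frac13\sum_{i<j}b_{ij}\hat a_{ij}$. Its mean is $\frac13\sum_{i<j}a_{ij}b_{ij}=f^\triangle(G)$, and $N(\{ij\})=b_{ij}/3$ gives its variance.

For a symmetric matrix $W=(w_{ij})$ with zero diagonal, put $F_W=\sum_{i<j}w_{ij}\hat b_{ij}$. Its monomials are the paths $i$–$k$–$j$, each weighted by $w_{ij}$. Thus $N(\{ik,kj\})=w_{ij}$. A single pair extends to a path at either end, so $N(\{ij\})=(WA+AW)_{ij}$. By (1),

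$$\mathbb E[F_W]=\sum_{i<j}w_{ij}b_{ij},\qquad \mathbb V(F_W)=\sigma^2\sum_{i<j}(WA+AW)_{ij}^2+\sigma^4(n-2)\sum_{i<j}w_{ij}^2 .$$

TriMTR is $F_W$ with $W=A/3$. Its mean is again $f^\triangle(G)$, and $WA+AW=2B/3$ gives its variance.

QuaTR is $F_W-\frac14\sum_{i<j}b_{ij}$ with $W=(B-D)/4$, where $D=\mathrm{diag}(d_1,\dots,d_n)$. Its mean is $\frac12\sum_{i<j}\binom{b_{ij}}2=f^\square(G)$, because a quadrangle has two diagonals. Also

$$(WA+AW)_{ij}=\tfrac14(2C-DA-AD)_{ij}=\tfrac12c^*_{ij},$$

which gives the equality in (3). Since $W$ and $A$ have nonnegative entries, $0\le c^*_{ij}\le c_{ij}$.

All the asymptotic bounds follow from (4) with $r=1,2,3$. ∎

### A.4 Proof of Proposition 1

Suppose the added noises $Y_u$ are independent and have mean zero, conditionally on $\hat A$. Then they are uncorrelated with each other and with every $\mathit{sum}_v$. The estimator stays unbiased, and its MSE increases by

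$$\tfrac1{36}\sum_u\mathbb E[Y_u^2]\ \text{ for triangles},\qquad \tfrac1{64}\sum_u\mathbb E[Y_u^2]\ \text{ for quadrangles}. \tag{5}$$

Here $\mathbb E[Y_u^2]\le8\Delta_u^2/\varepsilon_2^2$. Using $2xy\le x^2+y^2$, the three values of $\Delta_u^2$ are

$$O(d_u\sigma^2+d_{\max}^2),\qquad O(n\sigma^4+d_{\max}^2),\qquad O(nd_{\max}\sigma^4+d_{\max}^4).$$

Add (5) to the exact formulas of Theorems 3 and 4, and apply (4) and $\sigma^2\le2/\varepsilon_1^2$. ∎

### A.5 Proof of Proposition 2

No neighbor is discarded, since $\tilde d_u\ge2=d_u$. The expected upload of user $u$ is $2\,\mathbb E[g(1+X)]$, where $g=\mathrm{clamp}(\cdot,\Delta_u)$ and $X\sim\mathrm{Lap}(1/\varepsilon_1)$ is independent of $\Delta_u$.

The function $g$ is odd, 1-Lipschitz, and constant on each side of $[-\Delta_u,\Delta_u]$. Since $X$ is symmetric,

$$\mathbb E[g(1+X)]=\tfrac12\,\mathbb E[g(X+1)-g(X-1)]\le\Pr[\,|X|<\Delta_u+1\,]=1-\delta,$$

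where $\delta>0$ depends on neither $u$ nor $n$. The estimate therefore has mean at most $(1-\delta)n/3$, while the true count is $n/3$. Its MSE is at least $\delta^2n^2/9$. ∎

### A.6 Proof of Theorem 5

*Privacy.* Fix $\hat A$. For TriMTR, one bit changes $\mathit{sum}_u$ by at most $\max_{i\ne u}|\hat b_{iu}|$, so the Laplace mechanism applies.

For the other two algorithms, assume $M>0$, since otherwise the message is identically zero. Take two lists differing in one bit, with degrees $d,d'$, sums $q,q'$ and noise scales $s,s'$. Then

$$|q-q'|\le M\min(d,d')\le\eta\min(s,s'),\qquad |s-s'|=M/\eta\le\eta\min(s,s').$$

The first message has density $\frac32s^3(s+|y-q|)^{-4}$ at $y$. The ratio of the two densities is therefore

$$\Big(\frac s{s'}\Big)^3\Big(\frac{s'+|y-q'|}{s+|y-q|}\Big)^4\le(1+\eta)^3(1+2\eta)^4\le e^{11\eta}=e^{\varepsilon_2}.$$

Composition with the first round gives $(\varepsilon_1+\varepsilon_2)$-edge LDP.

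*Accuracy.* The hypothesis of (5) holds, so the estimators are unbiased. Under RR, $|\hat a_{ij}|\le\kappa$, where $\kappa=e^{\varepsilon_1}/(e^{\varepsilon_1}-1)$ is a constant.

For $i\ne j$, the entry $\hat b_{ij}$ is a sum of fewer than $n$ independent terms in $[-\kappa^2,\kappa^2]$. Hoeffding's inequality [8] gives

$$\Pr[\,|\hat b_{ij}-b_{ij}|\ge t\,]\le2e^{-t^2/(2n\kappa^4)}.$$

For $t=\kappa^2\sqrt{8n\ln n}$, the probability that some pair deviates by at least $t$ is at most $n^{-2}$. Since $b_{ij}\le d_{\max}$ and $|\hat b_{ij}|\le n\kappa^2$ always,

$$\mathbb E\big[\max_{i\ne j}\hat b_{ij}^2\big]\le(d_{\max}+t)^2+\kappa^4=O(d_{\max}^2+n\log n).$$

For TriTR, TriMTR and QuaTR, $\mathbb E[Y_u^2]$ is thus respectively

$$O(d_{\max}^2),\qquad O(d_{\max}^2+n\log n),\qquad O(d_{\max}^4+nd_{\max}^2\log n).$$

Adding (5) to the errors in Theorems 3 and 4 completes the proof. ∎
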